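# A Zero–One Law for the Success Probability of the Generalized Quasinormal Homotopy in Multiobjective Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the homotopy of Zhao, Zhang, Yang, and Liu can guarantee without its cone condition. The data are smooth, and the feasible set is compact, connected, of dimension at least two, and satisfies the Mangasarian–Fromovitz condition. Variables may be added, and the auxiliary maps are subject only to the original nondegeneracy conditions. Suppose that the Euler characteristic is zero, or that it is negative and the set has no boundary. Then, for every such choice and every distribution of initial points, an open set of objectives makes the probability of a regular path to the KKT set arbitrarily small. In all other cases, for generic objectives and absolutely continuous initial points, a probability arbitrarily close to one can be guaranteed. Probability one is attained if the Euler characteristic is positive.

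## 1. Introduction

Throughout, inequalities between vectors are componentwise, $e=(1,\dots,1)^T$, and all data are $C^\infty$. The problem under study is

$$
\text{(MOP)}\qquad \min f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad h(x)=0,
$$

with $f:R^n\to R^p$, $g:R^n\to R^m$, and $h:R^n\to R^s$. Write $\Omega$ for the feasible set, and put

$$
\Omega_0=\{x\in\Omega:g(x)<0\},\quad \partial\Omega=\Omega\setminus\Omega_0,\quad B(x)=\{i:g_i(x)=0\},\quad d=n-s .
$$

Probability-one homotopies go back to Chow, Mallet-Paret, and Yorke [1]. Feng, Lin, and Yu [2] applied a combined homotopy to nonconvex programs under the normal cone condition, and Song and Yao [3] treated (MOP). Zhao, Zhang, Yang, and Liu [4] introduced auxiliary maps $\eta:R^n\to R^{n\times m}$ and $\beta:R^n\to R^{n\times s}$. With $N_t=\nabla h+t(\beta-\nabla h)$, their homotopy is

$$
H(\omega,t)=\begin{bmatrix}
(1-t)\big(\nabla f(x)\lambda+\nabla g(x)u+t\eta(x)u^2\big)+N_t(x)z+t(x-y)\\
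h(x)\\
\operatorname{diag}(u)g(x)-t\operatorname{diag}(u^0)g(y)\\
(1-t)(1-e^T\lambda)e-t\big(\lambda^{5/2}-(\lambda^0)^{5/2}\big)
\end{bmatrix}=0. \tag{1.1}
$$

Here $\omega=(x,\lambda,u,z)$, powers are componentwise, and the domain is $g(x)<0$, $\lambda>0$, $0<t\le1$. An *initial point* is $\omega^0=(y,\lambda^0,u^0,0)$ with $y\in\Omega_0$, $\lambda^0>0$, $e^T\lambda^0=1$, and $u^0>0$.

The convergence argument of [4] rests on the generalized quasinormal cone condition

$$
\Big\{x+\sum_{i\in B(x)}\alpha_i\eta_i(x)+\beta(x)z:\ \alpha\ge0,\ z\in R^s\Big\}\cap\Omega=\{x\}. \tag{1.2}
$$

It is stated there on $\partial\Omega$ but used on all of $\Omega$. Ogunleye, Yao, Zhang, and Bui [5] recently required only that one reference point avoid the normal cones at other points. All these hypotheses make the solution at $t=1$ unique. This forces the Euler characteristic $\chi$ of a connected $\Omega$ to be $\pm1$ (Remark 3.4).

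We ask what *any* replacement for (1.2) could achieve, even if convergence is demanded only with some fixed positive probability. Under the assumptions in the abstract, the best probability that can be guaranteed for all generic objectives is as follows (Theorem 3.7).

| | $\chi>0$ | $\chi=0$ | $\chi<0$ |
|---|---|---|---|
| $\partial\Omega=\emptyset$ | $1$, attained | $0$ | $0$ |
| $\partial\Omega\ne\emptyset$ | $1$, attained | $0$ | $1$, as a supremum |

The main result is the lower bound on failure behind the zeros in this table. A degree count does not give it, because one objective must defeat nearly all initial points at once. The last entry depends on a special feature of [4]: it allows $\det(\nabla h^T\beta)<0$. With a positive determinant that entry would be $0$.

Wächter and Biegler [6] found a different kind of failure, for a class of interior point methods with infeasible iterates. That paths cannot return when all start solutions have the same orientation is classical [7, 8]. Our lower bound borrows the disjoint transversal discs of Wilson [9], and its confinement of critical points to small cells is in the spirit of wrinkling [10].

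Section 2 collects definitions and basic properties of (1.1). Section 3 proves the lower bound and the matching constructions. Section 4 gives examples.

## 2. Some Definitions and Properties

The following assumption is always in force.

**(H)** $\Omega$ is nonempty, compact, and connected, $d\ge2$, and the Mangasarian–Fromovitz condition holds on $\Omega$.

Apart from connectedness and $d\ge2$, this follows from assumptions (C₁) and (C₂) of [4].

A neighborhood $M$ of $\Omega$ in $h^{-1}(0)$ is a $d$-manifold. Let $T_x$ be its tangent space and $P_x$ the orthogonal projection onto $T_x$. A partition of unity gives a tangent field $\nu$ with $\nabla g_i(x)^T\nu(x)>0$ for $x\in\Omega$ and $i\in B(x)$. The *index* of a nondegenerate zero of a tangent field is the sign of the determinant of its derivative.

**Definition 2.1.** The pair $(\eta,\beta)$ is *admissible* if it satisfies the following two conditions of [4] for all $x\in\Omega$ and $t\in[0,1]$.

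- (C₂) If $N_tz+\sum_{i\in B(x)}(a_i\nabla g_i+\alpha_i\eta_i)=0$ at $x$ with $a,\alpha\ge0$, then $z$, $a$, and $\alpha$ vanish.
- (C₄) $\nabla h(x)^T\beta(x)$ is nonsingular.

Its *sign* is $\sigma=\operatorname{sign}\det(\nabla h^T\beta)$, with $\sigma=1$ if $s=0$.

When $\nabla h^TN_t$ is nonsingular, let $L_{x,t}$ be the projection onto $T_x$ along the range of $N_t(x)$. Put

$$
L_x=L_{x,1},\qquad V_y(x)=L_x(x-y).
$$

The zeros of $H$ at $t=1$ correspond to the zeros of $V_y$ in $\Omega_0$.

**Definition 2.2.** Let $\Gamma$ be the component of $H^{-1}(0)$ through $(\omega^0,1)$. The initial point is *successful* if $0$ is a regular value of $H$ and $\inf_\Gamma t=0$.

Let $\mu$ be a Borel probability measure on the initial points, extended as an outer measure. The objective is *$\mu$-generic* if, for $\mu$-almost every $\omega^0$, all zeros of $H$ with $t<1$ are regular.

**Definition 2.3.** A *lift* of (MOP) adds variables $v$ and equations $v=\varphi(x)$, with $\varphi$ smooth. Adding no variables is allowed.

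A lift preserves (H), $\chi$, $\partial\Omega$, the initial points, and the KKT points. It also preserves linear independence of the active constraint gradients (LICQ).

**Lemma 2.4** (Poincaré–Hopf theorem; see [11]). *The set $\Omega_0$ is connected. If a continuous tangent field $X$ satisfies $X(x)\notin-R_+\nu(x)$ on $\partial\Omega$, where $R_+=[0,\infty)$, then its total index on $\Omega$ is $\chi$.*

To reduce this to the usual statement, take $\tau>0$ small. The flow of $-\nu$ deformation retracts both $\Omega$ and $\Omega_0$ onto the smooth manifold $\{x\in\Omega:\prod_i|g_i(x)|\ge\tau\}$. On its boundary $\nu$ points outward, and the segment from $X$ to $\nu$ avoids $0$.

**Lemma 2.5** (Hopf cancellation; see [12, Chapter 5]). *Suppose a vector field on a connected boundaryless manifold of dimension at least two has a compact zero set. Then it can be changed on a compact set so that it has finitely many zeros, all of the same index. Near each zero it can be given the form $(\pm w_1,w_2,\dots,w_d)$ in some chart.*

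This follows by perturbing to finitely many zeros, enclosing them in a coordinate ball, and applying Hopf's degree theorem there.

**Lemma 2.6.** *Every zero of $H$ has $\lambda=\lambda^0$ and $u_i=tu_i^0g_i(y)/g_i(x)$. With this $u$, put $F=(\lambda^0)^Tf$ and $b(x,t)=\nabla g\,u+t\eta u^2$. Zeros and regular zeros of $H$ correspond to those of*

$$
G(x,z,t)=\big((1-t)(\nabla F+b)+N_tz+t(x-y),\ h(x)\big). \tag{2.1}
$$

*For each $\omega^0$ and almost every $a\in R^n$, all zeros with $t<1$ are regular for the objective $f_a=f+(a^Tx)e$. In particular, $f_a$ is $\mu$-generic for almost every $a$.*

*Proof.* The last block of (1.1) says that all the numbers $\lambda_i^{5/2}-(\lambda_i^0)^{5/2}$ equal $(1-t)(1-e^T\lambda)/t$. If this value were positive, then $e^T\lambda>1$, a contradiction. It cannot be negative either. The Jacobians of the last two blocks in $u$ and in $\lambda$ are negative definite, so eliminating these variables preserves regularity.

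For $t<1$, the derivative of $G$ with respect to $(a,x)$ is onto at every zero. The parametric Sard theorem and Fubini's theorem finish the proof. ∎

Thus the weights do not move, contrary to a statement in [4]. We obtain regularity by perturbing $f$ because the argument of [4] varies $y$ in all of $R^n$, whereas $y$ is confined to $M$. Note that $G$ is smooth for all real $t$.

**Lemma 2.7.** *Let $(\eta,\beta)$ be admissible. Every sequence of zeros of $H$ with $t\to0$ is bounded, and its limit points solve the KKT system. If*

$$
V_y(x)+\sum_{i\in B(x)}\alpha_iL_x\eta_i(x)\ne0\qquad(x\in\partial\Omega,\ \alpha\ge0), \tag{2.2}
$$

*then the zeros with $t\ge\tau$ form a compact set for each $\tau>0$.*

*Proof.* Consider zeros with $x\to x^*$ and $t\to t^*$. The $u_i$ with $i\notin B(x^*)$ are bounded. So are $z$, $(1-t)u$, and $(1-t)tu^2$: otherwise, dividing the first block by their norm and passing to a limit contradicts (C₂). This proves the first assertion.

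If $t^*>0$ and $x^*\in\partial\Omega$, then $u_i\to\infty$ for $i\in B(x^*)$. Hence $t^*=1$ and $(1-t)u\to0$. In the limit, $y=x^*+\sum_{i\in B(x^*)}\alpha_i\eta_i+\beta z$ with $\alpha\ge0$, which violates (2.2). ∎

**Lemma 2.8.** *Let $(\eta,\beta)$ be admissible. At a zero of $G$ with $t=1$, the matrix $\partial G/\partial(x,z)$ has the same corank as the derivative of $V_y$. At $t=0$ the same holds with $P\nabla F$ in place of $V_y$.*

*Suppose an arc of regular zeros in $0\le t\le1$ joins $(y,0,1)$ to another zero $(x^*,z^*,t^*)$, where $t^*\in\{0,1\}$ and this corank is zero. Then the index of $x^*$ is $-1$ if $t^*=1$, and $\sigma$ if $t^*=0$.*

*Proof.* Let $Q$ be the $x$-derivative of the first block of $G$. The derivative of the relevant field is $D=L_{x,t}Q|_{T_x}$. In the splitting $R^n=T_x\oplus\operatorname{range}N_t$,

$$
\frac{\partial G}{\partial(x,z)}=\begin{bmatrix}D&*&0\\ *&*&I\\0&\nabla h^TN_t&0\end{bmatrix}.
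$$

Its corank is that of $D$, and its determinant is $(-1)^s\det(\nabla h^TN_t)\det D$.

Along a regular arc, $\dot t$ has the sign of this determinant times a fixed sign [8]. At the start, $D=I$ and $\dot t<0$. At the end, $\dot t>0$ if $t^*=1$, and $\dot t<0$ if $t^*=0$. Comparing the signs gives the claim. ∎

**Definition 2.9.** A point $y\in\Omega_0$ is *safe* if (2.2) holds and all zeros of $V_y$ in $\Omega_0$ are nondegenerate of index $+1$.

**Lemma 2.10.** *If $y$ is safe for an admissible pair, then $\inf_\Gamma t=0$ for all $f$, $\lambda^0$, and $u^0$. If the zeros with $t<1$ are regular, then $\omega^0$ is successful, and $\Gamma$ is a smooth curve along which $t\to0$.*

*Proof.* In the regular case, the zero set is a one-dimensional manifold whose boundary is its part in $t=1$. By Lemma 2.8, $\Gamma$ has no second endpoint. It is therefore a properly embedded half-line, and $t\to0$ by Lemma 2.7.

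In general, suppose $\inf_\Gamma t>\tau>0$. Then $\Gamma$ is a component of the compact set of zeros with $t\ge\tau$. So it has a relatively compact neighborhood in $\{\tau<t\le1\}$ whose relative boundary contains no zeros. This persists for $f_a$ with small $a$, contradicting the regular case and Lemma 2.6. ∎

## 3. Main Results

**Theorem 3.1.** *Assume (H). Fix any lift and any admissible pair on it with $\sigma\chi\le0$. For every Borel probability measure $\mu$ on the initial points and every $\delta>0$, there is a $C^2$-open set of objectives for each of which*

$$
\mu\{\omega^0\text{ is successful}\}<\delta .
$$

*This set contains polynomial objectives that depend only on the original variables.*

*Proof.* We use the notation of Section 2 for the lifted problem. The plan is to put all critical points that a path could reach into a few small cells, and then to prevent the path from entering these cells near $t=0$.

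*Step 1. A function that increases along a flow outside finitely many cylinders.* Apply Lemma 2.5 to $\nu$ on $\Omega_0$. We obtain a field $X$ that equals $\nu$ near $\partial\Omega$. By Lemma 2.4 it has exactly $|\chi|$ zeros, all of index $-\sigma$.

Choose a function $\Phi_0$ on $M$ as follows. Near each zero it is $\frac12(-\sigma w_1^2+w_2^2+\dots+w_d^2)$. Near $\partial\Omega$ it is $\sum_i\exp(\varrho g_i)$, with $\varrho$ so large that $X\Phi_0>0$ on $\partial\Omega$. Then

$$
K=\{x\in\Omega:X\Phi_0(x)\le0,\ X(x)\ne0\}
$$

is a compact subset of $\Omega_0$.

Let $D_r$ be the open ball of radius $r$ in $R^{d-1}$. Take finitely many charts $(-3,3)\times D_3$ in $\Omega_0$, in which $X$ is a positive multiple of $\partial/\partial w_1$, such that the sets $(-1,1)\times D_1$ cover $K$.

In each chart we choose finitely many discs $\{\tau\}\times\overline D$, with $1<\tau<2$, such that the open balls $D\subset D_2$ cover $\overline{D_1}$. All discs from all charts can be made pairwise disjoint by treating the charts in turn. Indeed, the earlier discs are compact and transversal to $X$, so they meet each segment $[1,2]\times\{w'\}$ in a finite set. Hence some small disc centered over $w'$ misses them. Take a finite subcover of $\overline{D_1}$ and perturb the heights to make them distinct.

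Thicken the discs to disjoint cylinders $S=[\tau-r,\tau+r]\times\overline D$, with $[\tau-r,\tau+r]\subset(1,2)$. For each $S$ put $\phi_S=a(w_1)a_D(w')$, where:

- $a_D\ge0$ is smooth and positive exactly on $D$;
- $a$ has compact support in $(-3,3)$, with $a'>0$ on $[-1,1]$ and $a'\ge0$ outside $(\tau-r,\tau+r)$.

Outside the interiors of the cylinders, $\sum_SX\phi_S$ is nonnegative, and it is positive at points of $K$. For a large constant $\varrho'$, the function $\Phi=\Phi_0+\varrho'\sum_S\phi_S$ therefore satisfies

$$
X\Phi>0\quad\text{on }\ \Omega\setminus\Big(X^{-1}(0)\cup\bigcup_S\operatorname{int}S\Big). \tag{3.1}
$$

At a boundary KKT point we would have $\nu\Phi\le0$. Thus the only KKT points of $\Phi$ outside the open cylinders are the zeros of $X$. They are nondegenerate critical points of index $-\sigma$.

*Step 2. A point and a direction in each cylinder.* Let $\mathcal W$ be the Borel set of initial points for which the zero set of $V_y$ in $\Omega_0$ has volume zero. Every successful point lies in $\mathcal W$. Indeed, the derivative of $V_y$ vanishes at a density point of its zero set. There $\partial G/\partial(x,z)$ has corank $d\ge2$ by Lemma 2.8, and the $t$-column cannot restore full rank.

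By Fubini's theorem, each $S$ has an interior point $c$ such that $V_y(c)\ne0$ for $\mu$-almost all $\omega^0\in\mathcal W$.

Fix $t_1\in(0,1)$ such that $L_{x,t}$ is defined on $\Omega\times[0,t_1]$. In this range, every zero of $G$ satisfies

$$
L_{x,t}\nabla F(x)+W(x,t)=0,\qquad W(x,t)=L_{x,t}\Big(b(x,t)+\frac t{1-t}(x-y)\Big). \tag{3.2}
$$

The map $W$ does not depend on the objective. It is rational in $t$, and $W(x,0)=0$.

If $V_y(c)\ne0$, then $W(c,\cdot)\not\equiv0$. This is because the maximal minors of

$$
[\,N_t(c),\ (1-t)b(c,t)+t(c-y)\,]
$$

are polynomials in $t$ that do not all vanish at $t=1$. Hence

$$
\hat w=\lim_{t\downarrow0}W(c,t)/|W(c,t)|
$$

exists almost everywhere on $\mathcal W$ and is a Borel function of $\omega^0$. Its distribution has at most countably many atoms. Since $d\ge2$, we can fix a unit vector $\xi\in T_c$ with $\hat w\ne-\xi$ almost everywhere on $\mathcal W$.

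*Step 3. Shrinking and flattening the cylinders.* Center the chart of $S$ at $c$. Let $A$ be a $d\times d$ matrix of positive determinant whose first row represents the covector $\langle\xi,\cdot\rangle$ at $c$. Put

$$
A_k=\operatorname{diag}(k^2,k,\dots,k)A,\qquad S_k=A_k^{-1}S .
$$

The cells $S_k$ shrink to $c$.

For large $k$, there is a path of invertible linear maps from $I$ to $A_k^{-1}$, each sending $S$ into $S$. To obtain it, first contract strongly, then deform within $GL^+(d)$, and then undo the contraction. Cut off the generating vector field outside a small neighborhood of $S$, and do this for every cylinder. The inverse of the resulting flow map is a diffeomorphism $\Psi_k$ of $M$. It equals $A_k$ on each $S_k$, and it is the identity near $\partial\Omega$ and near the zeros of $X$.

Let $\pi$ be a smooth retraction of an ambient neighborhood of $\Omega$ onto $M$ that depends only on the original variables. The nearest point projection in the original space, followed by the lift, is such a map. Near $\Omega$ define

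$$
F_k=k^{-2}\,\Phi\circ\Psi_k\circ\pi,
$$

and extend it by a cutoff in the original variables. The chain rule gives

$$
P_x\nabla F_k(x)=(\partial_1\Phi)(\Psi_kx)\,\xi+o(1)\quad\text{uniformly on }S_k .
$$

By (3.1), $\partial_1\Phi\ge r_0>0$ on $\partial S$. So there are a constant $C$, numbers $\delta_k\to0$, and convex $C^2$-open neighborhoods $\mathcal U_k$ of $F_k$ such that every $F\in\mathcal U_k$ has the following properties.

- (a) $|\nabla F|\le C$ on each $S_k$.
- (b) On $\partial S_k$, the gradient lies in $\Sigma_k=\{v:|v|\le C,\ \operatorname{dist}(P_cv,[r_0,\infty)\xi)\le\delta_k\}$.
- (c) Every KKT point of $F$ outside the interiors of the cells lies in $\Omega_0$ and is nondegenerate of index $-\sigma$.

We will take all components $f_i$ in $\kappa\,\mathcal U_k$, for some $\kappa>0$. Then $(\lambda^0)^Tf\in\kappa\,\mathcal U_k$ for every $\lambda^0$.

*Step 4. Sealing the cells.* Call $\omega^0$ *$(\kappa,k)$-sealed* if for each cylinder there is $t_0\in(0,t_1]$ such that

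$$
\kappa L_{x,t}v+W(x,t)\ne0\qquad(x\in S_k) \tag{3.3}
$$

holds in both of the following cases:

- $v\in\Sigma_k$ and $0\le t\le t_0$;
- $|v|\le C$ and $t=t_0$.

This is an open condition on $\omega^0$.

Fix $\omega^0$ with $\hat w\ne-\xi$ for every cylinder. The vector $q=\xi+\hat w$ has positive inner product with both $\xi$ and $\hat w$. Let $\Sigma_\infty$ be the set in (b) with $\delta_k$ replaced by $0$. Since $L_{c,0}=P_c$, a small $t_0$ gives

$$
q^TW(c,t)>0\quad(0<t\le t_0),\qquad q^TL_{c,t}v>0\quad(v\in\Sigma_\infty,\ 0\le t\le t_0).
$$

For all small $\kappa$, we also have $q^T(\kappa L_{c,t_0}v+W(c,t_0))>0$ whenever $|v|\le C$. For each such $\kappa$, compactness gives (3.3) for all large $k$.

Two applications of Fatou's lemma, first in $k$ and then along $\kappa\to0$, now give one pair $(\kappa,k)$ with

$$
\mu\{\omega^0\in\mathcal W:\ \omega^0\text{ is not }(\kappa,k)\text{-sealed}\}<\delta .
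$$

*Step 5. Sealed points fail.* Let all $f_i\in\kappa\,\mathcal U_k$, and suppose that $\omega^0$ is sealed and successful. By (3.2) and (3.3), no zero has $(x,t)$ in $\partial S_k\times[0,t_0]$ or in $S_k\times\{t_0\}$. Since $\Gamma$ starts at $t=1$, it never enters $S_k\times(0,t_0]$.

By Lemma 2.7, $\Gamma$ accumulates at a KKT point $x^*$ outside the interiors of the cells. By (c), this point is interior and nondegenerate of index $-\sigma$. The zeros of $G$ near it form a graph over $t$, so $\Gamma$ extends to a regular arc ending there. Lemma 2.8 says that the index is $\sigma$, a contradiction.

Finally, $F_k$ depends only on the original variables, and polynomials are $C^2$-dense on compact sets. ∎

*Remark 3.2.* Restarts do not remove the obstruction. For any joint distribution of $l$ initial points, apply the theorem to the average of its marginals with $\delta/l$. Then all $l$ runs fail with probability greater than $1-\delta$.

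Nor is the failure merely a lack of regularity. If $h$ and $\beta$ are real analytic, then $\mathcal W$ contains every initial point, since $y$ is an isolated zero of $V_y$. For a sealed point whose zeros with $t<1$ are regular, Step 5 and Lemma 2.7 show that the curve leaving $(\omega^0,1)$ tends back to $t=1$.

For $\chi<0$, Theorem 3.1 leaves only $\sigma=-1$. The next theorem gives the limits of that choice.

**Theorem 3.3.** *Assume (H), LICQ on $\Omega$, and $\chi\ne0$. If an admissible pair has $\sigma=-1$, then $\partial\Omega\ne\emptyset$, and for every objective there is a nonempty open set of unsuccessful initial points.*

*Proof.* For $x\in\partial\Omega$ and $\emptyset\ne I\subset B(x)$, put $A_I(x)=(\nabla g_i^TL_x\eta_j)_{i,j\in I}$.

*Step 1. There are $x\in\partial\Omega$, $I$, and $v\ge0$ with $A_I(x)v<0$.* Consider an oriented bundle $E$ of rank $d$ over $\Omega$. Call a tuple of sections $(v_1,\dots,v_m)$ *pointed* if, at each $x\in\partial\Omega$, no nontrivial nonnegative combination of the $v_j(x)$ with $j\in B(x)$ vanishes.

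For a pointed tuple, the section $\sum_j\max(0,1+g_j/\tau)v_j$ has no zeros on $\partial\Omega$ when $\tau>0$ is small. By compactness, this holds uniformly over compact families of pointed tuples. The signed count of its zeros is therefore a homotopy invariant, which we denote by $\mathrm{eu}(v_j;E)$.

Orient $E_t=R^n/\operatorname{range}N_t$ by $\det[\,\cdot\,,N_t]$, and orient $TM$ by identifying it with $E_0$. The isomorphism $L:E_1\to TM$ has orientation sign $\sigma$. Hence

$$
\chi=\mathrm{eu}(\nabla g_j;E_0)=\mathrm{eu}(\nabla g_j;E_1)=\mathrm{eu}(\eta_j;E_1)=\sigma\,\mathrm{eu}(L\eta_j;TM). \tag{3.4}
$$

For the first equality, deform $(P\nabla g_j)$ linearly to $(\nu,\dots,\nu)$. Inner products with $\nu$ show that the tuples stay pointed, and Lemma 2.4 applies. The next two equalities follow from (C₂).

By LICQ and a partition of unity, there are tangent fields $\nu_j$ with $\nabla g_i^T\nu_j=\delta_{ij}$ at $x$ for $i,j\in B(x)$. Applying the $\nabla g_i^T$ shows that the linear deformation from $(\nu_j)$ to $(\nu,\dots,\nu)$ stays pointed. So $\mathrm{eu}(\nu_j;TM)=\chi$, whereas $\mathrm{eu}(L\eta_j;TM)=-\chi$.

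Consequently, some tuple $((1-\theta)L\eta_j+\theta\nu_j)$ with $0<\theta<1$ is not pointed. In particular, $\partial\Omega\ne\emptyset$. A vanishing combination with coefficients $v>0$ on $I$ gives $(1-\theta)A_Iv=-\theta v<0$.

*Step 2. A separating vector.* We use a standard argument on semimonotone matrices [13, Section 3.9]. At a point $x^*$ from Step 1, choose $I$ minimal, so that $v>0$. There is no nonzero $v'\ge0$ with $A_Iv'\ge0$, since subtracting a suitable multiple of $v'$ from $v$ would reduce the support. Ville's theorem of the alternative then gives $w>0$ with $A_I^Tw<0$.

By LICQ we may move $x^*$ slightly so that $B(x^*)=I$. Put $\gamma=\sum_{i\in I}w_ig_i$ and $\bar\eta_j=L_{x^*}\eta_j(x^*)$. Then $\gamma\le0$ on $\Omega$, and for some $\kappa>0$,

$$
\nabla\gamma(x^*)^T\bar\eta_j\le-2\kappa\qquad(j\in I).
$$

*Step 3. Trapping the path.* Let $C=1+\max_{j\in I}|\bar\eta_j|$. Take $y\in\Omega_0$ near $x^*$, with $u_j^0>\varrho$ for $j\in I$ and $u^0_j<1$ otherwise. Put $\tau=-\gamma(y)>0$, and consider zeros in the region

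$$
|x-y|\le2C\tau/\kappa,\qquad 1-t\le\tau. \tag{3.5}
$$

There the $u_j$ with $j\notin I$ are bounded. Some $i\in I$ has $|g_i(y)|\ge\tau/\sum_jw_j$, and for this $i$ the ratio $g_i(y)/g_i(x)$ is bounded below. Hence $U=\sum_{j\in I}u_j^2\ge c_0\varrho^2$, with $c_0>0$ independent of $y$.

Apply $L_{x,t}$ to the first block of (2.1), and use $L_{x,t}(x-y)=x-y+O(|x-y|^2)$. Uniformly as $y\to x^*$ and $\varrho\to\infty$,

$$
x-y=-(1-t)\Big(\sum_{j\in I}u_j^2\bar\eta_j+o(U)\Big).
$$

For $y$ close to $x^*$ and $\varrho$ large, it follows that

$$
|x-y|\le C(1-t)U,\qquad \tau\ge\gamma(x)-\gamma(y)\ge\kappa(1-t)U,\qquad \kappa U\ge2 .
$$

Thus $|x-y|\le C\tau/\kappa$ and $1-t\le\tau/2$. No zero attains equality in (3.5), so $\Gamma$ stays in that region and away from $t=0$. ∎

*Remark 3.4.* Identity (3.4) holds for every admissible pair, without LICQ. Under (2.2), $V_y$ is linearly homotopic on $\partial\Omega$, through nonzero fields, to the section that defines $\mathrm{eu}(L\eta_j;TM)$. So its total index is $\sigma\chi$. If $y$ is its only zero, as under the cone conditions in Section 1, then $\sigma\chi=1$.

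We turn to the constructions. For $\sigma=1$, let $R_x$ be the identity of $T_x$. For $\sigma=-1$, assume $\partial\Omega\ne\emptyset$. Then $M$ can be taken connected and noncompact, so it carries a unit tangent field $Z$, and we let $R_x=I-2Z(x)Z(x)^T$. In both cases $\det R_x=\sigma$.

**Lemma 3.5.** *Let $V(x,y)=Y_0(x)+\sum_{k=1}^l\varphi_k(y)Y_k(x)$, where the $Y_k$ are smooth tangent fields and the $\varphi_k$ are smooth functions. Suppose that $V(x,x)=0$ and $\partial_yV(x,x)=-I$ on $T_x$ for $x\in\Omega$. Then some lift with at most $n+l+1$ added variables has an admissible pair of sign $\sigma$ such that, when the two feasible sets are identified,*

$$
V_y(x)=V(x,y),\qquad L_x\eta_i(x)=R_x\nu(x)\quad\text{for all }i .
$$

*Proof.* Put $Y=(Y_1,\dots,Y_l)$. Then $V(x,y)=Y(x)(\varphi(y)-\varphi(x))$ and $Y\,D\varphi=-I$ on $T_x$.

Lift by $\iota(x)=(x,x,\varphi(x))$. Let $J=D\iota|_{T_x}$, and let $N$ be the matrix of gradients of the lifted equations. Define linear maps into $T_x$ by

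$$
\Pi_0=(J^TJ)^{-1}J^T,\qquad \Pi_1(a',a'',a''')=P_x(a'-a'')-Ya''',\qquad \Pi_t=(1-t)\Pi_0+t\Pi_1 .
$$

Then $\Pi_tJ=I$ and $\Pi_1(\iota(x)-\iota(y))=V(x,y)$. Moreover,

$$
\Pi_t(a',0,0)=D_tP_xa',\qquad D_t=(1-t)(J^TJ)^{-1}+tI,\qquad 0\prec D_t\preceq I .
$$

Set $\eta_i=(\nu,0,0)$. A nonnegative combination of the active lifted gradients and the corresponding $\eta_i$ has the form $a=(a',0,0)$. Put $\gamma=P_xa'$. If the combination is nontrivial, then $\nu^Ta'>0$, so $\gamma\ne0$.

*The case $\sigma=1$.* Let $\beta=N-J\Pi_1N$, so that $N_t=N-tJ\Pi_1N$. Then $N^TN_t=N^TN$ and $\Pi_tN_t=0$. Since $\Pi_ta=D_t\gamma$, conditions (C₂) and (C₄) hold, and the sign is $1$. The projection along $\beta$ is $J\Pi_1$, as required.

*The case $\sigma=-1$.* Add one more variable $\zeta$ and the equation $\zeta=0$. The functional $\theta(a',a'',a''')=2Z^T(a'-a'')$ vanishes on the range of $J$ and on all $\iota(x)-\iota(y)$. Append a zero to each $\eta_i$, and take

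$$
\hat\beta=\begin{bmatrix}N-J\Pi_1N&JZ\\ \theta N&-1\end{bmatrix}.
$$

The determinant in (C₄) is $-\det(N^TN)<0$.

To check (C₂), suppose that

$$
N_tz+trJZ=a,\qquad t\,\theta(Nz)+(1-2t)r=0 .
$$

Applying $\Pi_t$ and $\theta$ to the first equation gives $\gamma=trD_t^{-1}Z$ and $\theta(Nz)=2Z^T\gamma$. The second equation becomes

$$
r\big(2t^2Z^TD_t^{-1}Z+1-2t\big)=0 .
$$

The bracket is at least $2t^2-2t+1>0$. So $r=0$ and $\gamma=0$. The combination is therefore trivial, and $z=0$.

Finally, the map $(a,\zeta)\mapsto\Pi_1a+(\zeta-\theta(a))Z$ annihilates $\hat\beta$ and is a left inverse of $(J,0)$. It thus represents the projection along $\hat\beta$. It sends $(\iota(x)-\iota(y),0)$ to $V(x,y)$ and $\eta_i$ to $R_x\nu$.

In both cases, extend the maps smoothly to the ambient space. ∎

**Theorem 3.6.** *Assume (H). Suppose that $\chi>0$, or that $\chi<0$ and $\partial\Omega\ne\emptyset$.*

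1. *Let $K=\Omega$ if $\chi>0$, and let $K$ be any compact subset of $\Omega_0$ if $\chi<0$. Some lift has an admissible pair for which almost every $y\in K\cap\Omega_0$ is safe.*
2. *Fix an absolutely continuous probability measure on $\Omega_0$ and $\delta>0$. Some lift with at most $3n+2$ added variables has an admissible pair whose safe points have measure greater than $1-\delta$.*

*Proof.* Let $\sigma=\operatorname{sign}\chi$. Call a field $X$ *allowed* if $X(x)\notin-R_+R_x\nu(x)$ on $\partial\Omega$. Lemma 2.4, applied to $R_xX(x)$, shows that an allowed field has total index $\sigma\chi=|\chi|$. By Lemma 3.5, it suffices to construct $V$ such that, for the desired $y$, the field $V(\cdot,y)$ is allowed and has only nondegenerate zeros of index $+1$. Call such a field *good*.

*Step 1. Nearby pairs of points.* There is $r>0$ such that for $x,y\in\Omega$ with $0<|x-y|<r$,

$$
P_x(x-y)\ne0,\qquad\text{and}\qquad P_x(x-y)\notin-R_+\nu(x)\ \text{ if }x\in\partial\Omega. \tag{3.6}
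$$

Indeed, $y-x=P_x(y-x)+O(|y-x|^2)$. If $P_x(y-x)=\alpha\nu(x)$ with $\alpha>0$ small, then $g_i(y)=\alpha\nabla g_i^T\nu+O(\alpha^2)>0$ for $i\in B(x)$, which is impossible.

*Step 2. Local families of good fields.* Let $c\in\Omega$, with $c\in\Omega_0$ if $\sigma=-1$. Take a bump function $0\le\psi\le1$ on $M$ that equals $1$ near $c$ and is supported in $|x-c|<r/2$. If $\sigma=-1$, let it also be supported in $\Omega_0$.

By (3.6), the field $\psi P_x(x-c)+(1-\psi)R_x\nu$ satisfies the boundary condition except possibly at $c$. Its zeros in the connected manifold $\Omega_0\setminus\{c\}$ form a compact set. Apply Lemma 2.5 there. We obtain a field $X_c$, equal to $P_x(x-c)$ near $c$, whose other zeros are nondegenerate and have a common index.

Let $\psi_c$ be a bump function equal to $1$ on an open neighborhood $O_c$ of $c$ in $M$. Choose its support in a neighborhood of $c$ where $\psi=1$ and $X_c=P_x(x-c)$. Put

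$$
V^c(x,y)=X_c(x)+\psi_c(x)P_x(c-y).
$$

This field equals $P_x(x-y)$ on $O_c$, and it equals $X_c$ outside the support of $\psi_c$. On the remaining compact part of $\Omega$, it is nonzero and satisfies the boundary condition when $y$ is near $c$.

So there is a coordinate ball $U_c\ni c$, with compact closure in $O_c$, such that $V^c(\cdot,y)$ is allowed for $y\in U_c\cap\Omega_0$. Its zeros are $y$, of index $+1$, and the zeros of $X_c$ other than $c$. The total index is $|\chi|\ge1$, so the latter zeros, if any, have index $+1$. Thus $V^c(\cdot,y)$ is good.

*Step 3. Proof of (1).* Cover $K$ by finitely many such balls $U_j$, with corresponding $V^j$ and $O_j$. The disjoint open sets $C_j=U_j\setminus\bigcup_{i<j}\overline{U_i}$ cover almost all of $K$. Choose smooth functions $\rho_j\ge0$ that are positive exactly on $C_j$.

Take $r'>0$ such that $y\in\overline{U_j}$, $x\in M$, and $|x-y|\le r'$ imply $x\in O_j$. Let $k(x,y)=\sum_ia_i(x)a_i(y)$, where the finitely many smooth functions $a_i\ge0$ have supports of diameter at most $r'$ and no common zero in $\Omega$. Define

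$$
V(x,y)=\frac{k(x,y)P_x(x-y)+\sum_j\rho_j(y)V^j(x,y)}{k(x,x)+\sum_j\rho_j(x)} .
$$

This is a finite sum of products, as Lemma 3.5 requires. Near the diagonal it is $P_x(x-y)$ times a function equal to $1$ on the diagonal, so the other hypotheses of that lemma hold. For $y\in C_j\cap\Omega_0$, it is $V^j(x,y)$ times a positive function, and hence it is good.

*Step 4. Proof of (2).* By Vitali's covering theorem, there are finitely many disjoint closed coordinate balls in $\Omega_0$ whose union $K'$ has measure greater than $1-\delta$. Fix $c\in\Omega_0$. Shrinking these balls and moving their centers gives a diffeomorphism $\Psi$, compactly supported in $\Omega_0$, with $\Psi(K')\subset U_c$.

Let $\rho$ be smooth, equal to $1$ on $K'$, and supported in $\Psi^{-1}(U_c\cap\Omega_0)$. Put

$$
V(x,y)=(1-\rho(y))P_x(x-y)+\rho(y)\,D\Psi(x)^{-1}V^c(\Psi x,\Psi y).
$$

Then $V(x,x)=0$ and $\partial_yV(x,x)=-I$, and $V(\cdot,y)$ is good for $y\in K'$. Moreover, $V$ is affine in the $2n+1$ components of $\rho(y)$, $(1-\rho(y))y$, and $\rho(y)\Psi(y)$. Lemma 3.5 therefore uses at most $3n+2$ added variables. ∎

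We can now evaluate the best guaranteed success probability,

$$
P^*=\sup_{\text{lifts and admissible pairs}}\ \ \inf_{f\ \mu\text{-generic}}\ \mu\{\omega^0\text{ is successful}\}.
$$

Here $f$ ranges over objectives of the lifted problem.

**Theorem 3.7.** *Assume (H), and let the distribution of $y$ under $\mu$ be absolutely continuous on $\Omega_0$. Then*

$$
P^*=\begin{cases}1&\text{if }\chi>0,\text{ or if }\chi<0\text{ and }\partial\Omega\ne\emptyset,\\[2pt]0&\text{if }\chi=0,\text{ or if }\chi<0\text{ and }\partial\Omega=\emptyset.\end{cases}
$$

*The value is unchanged if at most $3n+2$ variables may be added. If $\chi>0$, the supremum is attained. If LICQ holds and $\mu$ has full support, then probability one is attained only when $\chi>0$.*

*Proof.* Theorem 3.6 and Lemma 2.10 give the value $1$, the bound on the number of variables, and attainment for $\chi>0$.

If $\chi=0$, Theorem 3.1 applies to every admissible pair. If $\chi<0$ and $\partial\Omega=\emptyset$, then LICQ holds automatically and Theorem 3.3 forces $\sigma=1$, so Theorem 3.1 applies again. By Lemma 2.6, the open set in Theorem 3.1 contains $\mu$-generic objectives. Hence $P^*=0$ in both cases.

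For the last assertion, let $\chi<0$. Pairs with $\sigma=1$ are excluded by Theorem 3.1, and pairs with $\sigma=-1$ by Theorem 3.3. ∎

The constructions in Theorem 3.6 are existence results, and we make no claim about the cost of finding the maps or following the paths. We have not bounded the number of variables needed for probability exactly one, nor treated $d=1$.

## 4. Examples

**Example 4.1.** Let $\Omega$ be the unit sphere in $R^{d+1}$, with $h=|x|^2-1$ and $\beta=\nabla h$. Then $V_y(x)=(x^Ty)x-y$ vanishes exactly at $y$ and $-y$, with indices $1$ and $(-1)^d$. Condition (1.2) fails at every point.

For even $d$, every point is nevertheless safe, and no lift is needed. For odd $d\ge3$, we have $P^*=0$, so no lift and no admissible $\beta$ gives any positive guarantee. The same is true for the groups $SO(k)$ with $k\ge3$, and for closed orientable surfaces of positive genus, under any regular description by equations.

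**Example 4.2.** Let $n\ge2$ and

$$
\Omega=\{x\in R^n:\ |x|^2\le1,\ \ |x-c_j|^2\ge r_j^2,\ j=1,\dots,k\},
$$

where the $k\ge1$ removed balls have disjoint closures inside the open unit ball. LICQ holds, and $\chi=1-(-1)^nk$. Let $\mu$ be as in Theorem 3.7, with full support.

1. If $n$ is odd, a suitable lift achieves probability one, whatever the number of holes.
2. If $n$ is even and $k=1$, as for the planar annulus, then $P^*=0$.
3. If $n$ is even and $k\ge2$, every admissible $\eta$ in the original variables has guaranteed probability $0$, since $s=0$ forces $\sigma=1$. With $3n+2$ added variables and $\det(\nabla h^T\beta)<0$, every probability below one can be guaranteed. No lift guarantees probability one.

## References

[1] S. N. Chow, J. Mallet-Paret, and J. A. Yorke, "Finding zeroes of maps: homotopy methods that are constructive with probability one," *Mathematics of Computation*, vol. 32, pp. 887–899, 1978.

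[2] G. Feng, Z. Lin, and B. Yu, "Existence of an interior pathway to a Karush–Kuhn–Tucker point of a nonconvex programming problem," *Nonlinear Analysis*, vol. 32, pp. 761–768, 1998.

[3] W. Song and G. M. Yao, "Homotopy method for a general multiobjective programming problem," *Journal of Optimization Theory and Applications*, vol. 138, pp. 139–153, 2008.

[4] X. Zhao, S. G. Zhang, Y. T. Yang, and Q. H. Liu, "Homotopy method for a general multiobjective programming problem under generalized quasinormal cone condition," *Abstract and Applied Analysis*, vol. 2012, Article ID 591612, 2012.

[5] O. Ogunleye, G. Yao, J. Zhang, and M. Bui, "A homotopy continuation framework for constrained multiobjective optimization," arXiv:2605.00003, 2026.

[6] A. Wächter and L. T. Biegler, "Failure of global convergence for a class of interior point methods for nonlinear programming," *Mathematical Programming*, vol. 88, pp. 565–574, 2000.

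[7] C. B. Garcia and W. I. Zangwill, *Pathways to Solutions, Fixed Points, and Equilibria*, Prentice-Hall, 1981.

[8] E. L. Allgower and K. Georg, *Numerical Continuation Methods: An Introduction*, Springer, 1990.

[9] F. W. Wilson, "On the minimal sets of non-singular vector fields," *Annals of Mathematics*, vol. 84, pp. 529–536, 1966.

[10] Y. Eliashberg and N. M. Mishachev, "Wrinkling of smooth mappings and its applications. I," *Inventiones Mathematicae*, vol. 130, pp. 345–369, 1997.

[11] J. Milnor, *Topology from the Differentiable Viewpoint*, University Press of Virginia, 1965.

[12] M. W. Hirsch, *Differential Topology*, Springer, 1976.

[13] R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, 1992.
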